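# ExpectHill estimation and the characterization of heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract:** The expectHill estimator of the tail index gives weight $\alpha$ to the Hill estimator and weight $1-\alpha$ to its expectile-based analogue. We ask whether its convergence implies that the tail is of Pareto type. The observations are independent copies of a variable with integrable negative part, and the intermediate sequence satisfies $k_{n+1}/k_n\to1$. We prove that the equivalence between convergence in probability to $\gamma$ and a Pareto-type tail of index $\gamma$ holds for all $\gamma\in(0,1)$ if and only if $\alpha=0$ or $\alpha\geqslant1/2$. For $\alpha\geqslant1/2$, every finite positive limit forces a Pareto-type tail, which extends Mason's theorem. For each nonzero $\alpha<1/2$ and every sufficiently small $\gamma>0$, the estimator converges to $\gamma$ under some distribution outside all domains of attraction, and expectile extrapolation can then be inconsistent. The variance-optimal weight, held fixed, has the characterization property for $1/4\leqslant\gamma<1/2$ and loses it for infinitely many $\gamma<1/4$.

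**JEL Classifications:** C13, C14.

**Keywords:** Expectile, Extrapolation, Heavy tails, Hill estimator, Regular variation, State-dependent delay, Tail index.

## 1 Introduction

The extreme risk of a loss $Y$ is commonly measured by a quantile $q_\tau$, or by an expectile $\xi_\tau$ in the sense of Newey and Powell [11], at a level $\tau$ close to one. Both are estimated beyond the range of the data by extrapolating along a power law. In practice, the evidence offered for the power law is often that an estimator of its exponent settles at a positive value.

For the estimator of Hill [6], this reasoning has a theoretical basis. Mason [10] showed that convergence to a positive constant characterizes Pareto-type tails, and a version requiring only one intermediate sequence is given by de Haan and Ferreira [5]. Lo [9] studies families of statistics that jointly characterize the other domains of attraction as well.

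Daouia *et al.* [4] replaced the order statistics in the Hill estimator by sample expectiles, and called the linear combinations of the two versions *expectHill* estimators. Using the Gaussian approximations of [3], they proved asymptotic normality under second-order regular variation with tail index $\gamma<1/2$. They also computed the variance-optimal weight and put forward the equal weighting as a compromise. To our knowledge, the converse problem has not been considered. It does not reduce to Mason's theorem, because the two components might oscillate and cancel each other. Nor is it a linear Mercerian problem of the kind treated in Bingham *et al.* [2], since expectiles depend nonlinearly on quantiles.

In this article we determine the weights for which cancellation is possible. Section 2 describes the model. Section 3 first finds the limit of the estimator for every tail index (Theorem 2). It then extends Mason's theorem to all weights $\alpha\geqslant1/2$ on the Hill component, with no moment or continuity assumption on the right tail (Theorem 3). Section 4 shows that the converse fails for every nonzero weight below $1/2$ (Theorem 4), so the equal weighting lies exactly on the boundary. Section 5 treats the variance-optimal weight (Theorem 5). All proofs are given in the Supplementary Material below.

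## 2 Statistical model and basic tools

Throughout, $Y_1,\ldots,Y_n$ are independent copies of a variable $Y$ such that
$$\mathbb E|Y_-|<\infty\quad\text{and}\quad\mathbb P(Y>0)>0,\tag{1}$$
where $Y_-=\min(Y,0)$. Let $U(t)=q_{1-1/t}$, $t>1$. We say that $Y$ is of *Pareto type with index* $\gamma>0$ if $U(tx)/U(t)\to x^\gamma$ as $t\to\infty$, for all $x>0$.

A sequence of integers $k=k_n$ is *intermediate* if $k\to\infty$ and $k/n\to0$. We call it *regular* if, in addition, $k_{n+1}/k_n\to1$. Put $\tau_n=1-k/n$, and let $Y_{1,n}\leqslant\cdots\leqslant Y_{n,n}$ be the order statistics. For $0<\tau<1$, the sample expectile $\widetilde\xi_\tau$ is the solution $x$ of
$$\tau\sum_{i=1}^n(Y_i-x)_+=(1-\tau)\sum_{i=1}^n(x-Y_i)_+,\tag{2}$$
and $\widetilde\xi_1=Y_{n,n}$. The Hill estimator and its expectile-based analogue are
$$\widehat\gamma_{\tau_n}=\frac1k\sum_{i=0}^{k-1}\log\frac{Y_{n-i,n}}{Y_{n-k,n}},\qquad\widetilde\gamma_{\tau_n}=\frac1k\sum_{i=0}^{k-1}\log\frac{\widetilde\xi_{1-i/n}}{\widetilde\xi_{1-k/n}}.$$
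The expectHill estimator with weight $\alpha\in\mathbb R$ is
$$\overline\gamma_{\tau_n}(\alpha)=\alpha\widehat\gamma_{\tau_n}+(1-\alpha)\widetilde\gamma_{\tau_n}.$$

By (1), (2) and the law of large numbers, $Y_{n-k,n}$ and $\widetilde\xi_{\tau_n}$ tend in probability to the right endpoint of $Y$. The estimators are therefore defined with probability tending to one, and they tend to zero if that endpoint is finite.

The result we extend is the following (see [5], Theorems 3.2.2 and 3.2.4).

**Theorem 1** (Mason, 1982; de Haan and Ferreira, 2006). *Let $k$ be regular and $\gamma>0$. Then $\widehat\gamma_{\tau_n}\xrightarrow{\mathbb P}\gamma$ if and only if $Y$ is of Pareto type with index $\gamma$.*

## 3 Characterization of heavy tails

We begin with the direct statement. It covers the case $\mathbb EY=\infty$, where sample expectiles have no population counterpart.

**Theorem 2.** *Suppose that (1) holds and that $Y$ is of Pareto type with index $\gamma>0$. Then, for every intermediate sequence and every $\alpha\in\mathbb R$,*
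$$\overline\gamma_{\tau_n}(\alpha)\xrightarrow{\mathbb P}\alpha\gamma+(1-\alpha)\min(\gamma,1).$$

The next theorem is the converse.

**Theorem 3.** *Suppose that (1) holds and that $\overline\gamma_{\tau_n}(\alpha)\xrightarrow{\mathbb P}c\in(0,\infty)$ for one regular sequence. Assume one of the following:*

*(i) $\alpha\geqslant1/2$;*

*(ii) $\alpha=0$ and $c<1$;*

*(iii) $0<\alpha<1/2$, and either $c\geqslant1$, or $c<1$ and $(1-\alpha)|\log(c^{-1}-1)|<4\alpha c$.*

*Then $Y$ is of Pareto type. Its index is $c$ if $c<1$, and $1+(c-1)/\alpha$ if $c\geqslant1$.*

In particular, if the simple mean of $\widehat\gamma_{\tau_n}$ and $\widetilde\gamma_{\tau_n}$ converges to a positive constant along one regular sequence, then each of them converges along every intermediate sequence.

**Remark 1.** The threshold comes from a delay equation. For $\alpha\ne0$ and $0<\gamma<1$, put
$$\kappa=\frac{1-\alpha}{\alpha},\qquad r=\log(\gamma^{-1}-1),\qquad G_\gamma(w)=\frac1{\gamma+(1-\gamma)e^{-w}}-1.$$
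We shall see that an oscillation $f$ of the log-expectile curve which the estimator does not detect must solve
$$f'(s)=G_\gamma(w(s)),\qquad w(s)=f(s)+\kappa f\big(s-r+w(s)\big),\qquad s\in\mathbb R.\tag{3}$$
The solution $f=0$ corresponds to the known relation $\xi_\tau/q_\tau\to(\gamma^{-1}-1)^{-\gamma}$ for Pareto-type tails (Bellini and Di Bernardino [1]). The condition $\alpha\geqslant1/2$ means $-1<\kappa\leqslant1$, and a maximum principle then excludes every other bounded solution.

## 4 Misleading convergence and extreme expectile estimation

One of the extreme expectile estimators of [4], taken at the level $1-1/n$, is
$$\overline\xi^{\,\star}_{1-1/n}(\alpha)=k^{\overline\gamma_{\tau_n}(\alpha)}\,\widetilde\xi_{\tau_n}.$$
We call a pair $(\alpha,\gamma)$, with $0<\gamma<1/2$, *misleading* if there is a positive variable $Y$ with the following properties.

- **(a)** Its tail quantile function is strictly increasing and equals $t^\gamma e^{\phi(\log t)}$, where $\phi$ is $C^1$, periodic and nonconstant.
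- **(b)** For every intermediate sequence, $\overline\gamma_{\tau_n}(\alpha)-\gamma=\mathrm O_{\mathbb P}(k^{-1/2}+1/q_{\tau_n})$.
- **(c)** If $k=\lfloor n^\delta\rfloor$ with $0<\delta\leqslant2\gamma/(1+2\gamma)$, then $\overline\xi^{\,\star}_{1-1/n}(\alpha)/\xi_{1-1/n}$ does not tend to one in probability.

Such a variable has finite variance. It belongs to no maximum domain of attraction, because it has an infinite moment and $U$ is not regularly varying. Nevertheless, under the bias condition $\sqrt k/q_{\tau_n}=\mathrm O(1)$, the estimator converges at the usual rate $\sqrt k$.

**Theorem 4.** *For every $\alpha<1/2$ with $\alpha\ne0$, there is $\gamma_0(\alpha)>0$ such that $(\alpha,\gamma)$ is misleading for all $0<\gamma<\gamma_0(\alpha)$.*

Theorems 2–4 together classify the weights.

**Corollary 1.** *Fix a regular sequence and $\alpha\in\mathbb R$. The equivalence*
$$\overline\gamma_{\tau_n}(\alpha)\xrightarrow{\mathbb P}\gamma\iff Y\text{ is of Pareto type with index }\gamma$$
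*holds for all $\gamma\in(0,1)$ and all $Y$ satisfying (1) if and only if $\alpha\in\{0\}\cup[1/2,\infty)$.*

**Remark 2.** The examples are suggested by formula (9) of [4]. There the bias associated with a second-order parameter $\rho$ contains the factor
$$\alpha+(1-\alpha)\frac{(1-\gamma)(\gamma^{-1}-1)^{-\rho}}{1-\gamma-\rho}.$$
A log-periodic perturbation corresponds formally to an imaginary $\rho$, at which this factor can vanish only if $0<|\alpha|<|1-\alpha|$. For a given weight, such zeros occur only at isolated values of $\gamma$. It is the nonlinearity of (3) that produces a whole interval.

The construction is of Hopf type; see Hu and Wu [8] and Sieber [12] for Hopf bifurcation with state-dependent delays. We also use the idea that a periodic solution reappears when the delay increases by a period, so that branches overlap at large delays (Yanchuk and Perlikowski [13]).

**Remark 3.** Theorem 3(iii) shows that a restriction on $\gamma$ is needed in Theorem 4 when $0<\alpha<1/2$. For a fixed nonzero weight below $1/2$, we do not determine the exact set of indices at which the converse fails.

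## 5 The variance-optimal weight

For $0<\gamma<1/2$, the weight minimizing the asymptotic variance is ([4], Remark 3)
$$\alpha(\gamma)=\frac{(1-\gamma)-(1-2\gamma)(\gamma^{-1}-1)^\gamma}{(1-\gamma)(3-4\gamma)-2(1-2\gamma)(\gamma^{-1}-1)^\gamma}.\tag{4}$$
It crosses the threshold of Corollary 1 at $\gamma=1/4$.

**Theorem 5.** *(i) Let $1/4\leqslant\gamma<1/2$, let $k$ be regular, and assume (1). Then $\overline\gamma_{\tau_n}(\alpha(\gamma))\xrightarrow{\mathbb P}\gamma$ if and only if $Y$ is of Pareto type with index $\gamma$.*

*(ii) The pair $(\alpha(\gamma),\gamma)$ is misleading for infinitely many $\gamma\in(1/10,1/4)$.*

**Remark 4.** The weight in Theorem 5 is deterministic, and we make no claim about estimated weights. Part (ii) does not conflict with the efficiency results of [4], which assume a Pareto-type tail. It shows that the best weight for estimating the index can be unsuitable for checking that assumption.

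## Supplementary Material

### A Auxiliary results

The letter $C$ denotes a constant that may change from line to line. Put $s_n=\log(n/k)$. Let $u(s)=\log U(e^s)$ when $s>0$ and $U(e^s)>0$, and $u(s)=-\infty$ otherwise.

We may write $Y_i=U(e^{X_i})$ with independent standard exponential variables $X_i$. For $s>0$, set
$$T_n(s)=X_{n-\lfloor ne^{-s}\rfloor,n},\qquad u_n(s)=u(T_n(s)),$$
and let $u_n(s)=-\infty$ for $s\leqslant0$. For $s,x>0$,
$$\mathbb P(T_n(s)>s+x)\leqslant e^{-x},\qquad\mathbb E|T_n(s)-s|\leqslant C(e^s/n)^{1/2}.\tag{5}$$
The first bound is Markov's inequality for the number of $X_i$ above $s+x$. The second follows from Rényi's representation: $T_n(s)$ has mean $\sum i^{-1}$ and variance $\sum i^{-2}$, with both sums over $ne^{-s}<i\leqslant n$. In particular, $T_n(s_n+h)-s_n\to h$ in probability for every real $h$.

Define
$$\mathcal Sv(s)=\int_0^\infty v(s+h)e^{-h}\,dh,\qquad\mathcal Hv=\mathcal Sv-v.$$
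Then $\widehat\gamma_{\tau_n}=\mathcal Hu_n(s_n)$. For a real function $v$ of at most linear growth, $\mathcal Sv$ is locally absolutely continuous with derivative $\mathcal Hv$. Hence
$$\mathcal Hv=c\ \text{ a.e.}\quad\Longrightarrow\quad v(s)=cs+\text{constant}\ \text{ a.e.}\tag{6}$$

For a nondecreasing $v:\mathbb R\to[-\infty,\infty)$, not identically $-\infty$, put
$$\varphi_v(x)=\int_{\mathbb R}(e^{v(h)}-x)_+e^{-h}\,dh,\qquad\mathcal Ev(s)=\inf\{y:\varphi_v(e^y)\leqslant e^{y-s}\}.$$
The transform $\mathcal E$ commutes with translations of the argument and with the addition of constants. We say that $v$ has *finite mean* if $\int_0^\infty e^{v(h)-h}dh<\infty$. Otherwise $\mathcal Ev\equiv+\infty$.

The first lemma is a tail version of the formula for the derivative of an expectile curve (see Holzmann and Klar [7]).

**Lemma 1.** *Let $v$ have finite mean and let $z=\mathcal Ev$. Then $z$ is finite, nondecreasing and $1$-Lipschitz, and $z\geqslant v-\log2$. Its left derivative is*
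$$z'(s)=\frac1{1+e^{s-\sigma(s)}},\qquad\sigma(s)=\sup\{h:v(h)<z(s)\},\tag{7}$$
*where $\sup\emptyset=-\infty$. Also, $\mathcal Hz(s)=\int_0^\infty z'(s+h)e^{-h}dh\in[0,1]$.*

*Proof.* The inequality $\varphi_v(x)\geqslant(e^{v(s)}-x)e^{-s}$ gives $z\geqslant v-\log2$. Since $\varphi_v$ decreases to zero, $z<\infty$ and $z(s)\leqslant z(s+h)\leqslant z(s)+h$ for $h\geqslant0$. Thus $z$ is finite.

The function $\varphi_v$ is infinite below $e^{v(-\infty)}$, so $z\geqslant v(-\infty)$. If $z(s)=v(-\infty)$, then $z$ is constant to the left of $s$ and $\sigma(s)=-\infty$, so (7) holds.

Above $e^{v(-\infty)}$, the function $\varphi_v$ is finite and convex, with left derivative $-\exp(-\sup\{h:v(h)<y\})$ at $e^y$. If $z(s)>v(-\infty)$, then $z$ is locally the inverse of $y\mapsto y-\log\varphi_v(e^y)$. The left derivative of this map at $z(s)$ is $1+e^{s-\sigma(s)}$, which proves (7). The last assertion is an integration by parts. ∎

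Write $z_n=\mathcal Eu_n$, and note that $\varphi_n(x):=\varphi_{u_n}(x)=n^{-1}\sum_i(Y_i-x)_+$ for $x>0$. Let $\overline Y_n$ be the sample mean.

**Lemma 2.** *Suppose that (1) holds and $Y$ is unbounded above. Then $\varepsilon_n:=k/n+|\overline Y_n|/\widetilde\xi_{\tau_n}\to0$ in probability, and*
$$\log\widetilde\xi_{\tau_n}=z_n(s_n)+\mathrm O_{\mathbb P}(\varepsilon_n),\qquad\widetilde\gamma_{\tau_n}=\mathcal Hz_n(s_n)+\mathrm O_{\mathbb P}\Big(\varepsilon_n+\frac{\log k}k\Big).$$

*Proof.* Let $x_n=\widetilde\xi_{\tau_n}$, which tends to infinity in probability. By (1) and (2), $\varphi_n(x_n)/x_n=\mathrm O_{\mathbb P}(k/n)$. For any $A>0$,
$$\frac{\overline Y_n}{x_n}\leqslant\frac A{x_n}+\frac1n\sum_{i=1}^n\mathbb 1(Y_i>A)+\frac{\varphi_n(x_n)}{x_n}=\mathbb P(Y>A)+\mathrm o_{\mathbb P}(1).$$
By (1), $\overline Y_n$ is bounded below in probability. Letting $A\to\infty$ gives $\varepsilon_n\to0$.

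For $t\geqslant n/k$ and $x=\widetilde\xi_{1-1/t}\geqslant x_n$, equation (2) reads $(t-2)\varphi_n(x)=x-\overline Y_n$. Thus $\log x=z_n(\log t^*)$ with $t^*=(t-2)/(1-\overline Y_n/x)$. As $z_n$ is $1$-Lipschitz,
$$\sup_{n/k\leqslant t\leqslant\infty}\big|\log\widetilde\xi_{1-1/t}-z_n(\log t)\big|=\mathrm O_{\mathbb P}(\varepsilon_n),$$
where $z_n(\infty)=\log Y_{n,n}$.

Up to this error, $\widetilde\gamma_{\tau_n}$ is a Riemann sum of mesh $1/k$ for the monotone function $p\mapsto z_n(s_n-\log p)-z_n(s_n)$ on $[0,1]$. Its integral is $\mathcal Hz_n(s_n)$. Its total variation is at most $\log(k+1)$, because $x=e^{z_n(s_n)}$ satisfies $kx=n\varphi_n(x)\geqslant Y_{n,n}-x$. ∎

The next lemma assumes that, for some $\beta>0$,
$$u(s+h)-u(s)\leqslant C+\beta h\quad\text{for all }h\geqslant0\text{ and all large }s.\tag{8}$$

**Lemma 3.** *Assume (8) and the conditions of Lemma 2. Suppose that, along a subsequence and for some constants $d_n$, the functions $u(s_n+\cdot)-d_n$ converge to a finite nondecreasing function $v$ at its continuity points, and that $0$ is such a point. Along that subsequence:*

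*(i) $\widehat\gamma_{\tau_n}\to\mathcal Hv(0)$ in probability.*

*(ii) If $v$ has infinite mean, then $\widetilde\gamma_{\tau_n}\to1$ in probability. Otherwise $\widetilde\gamma_{\tau_n}\geqslant\mathcal{HE}v(0)-\mathrm o_{\mathbb P}(1)$.*

*(iii) If $\beta<1$, then $\widetilde\gamma_{\tau_n}\to\mathcal{HE}v(0)$ in probability.*

*Proof.* Let $v_n=u_n(s_n+\cdot)-d_n$. By (5), $v_n\to v$ in probability at continuity points. By monotonicity and the subsequence criterion for convergence in probability, we may assume that this holds almost surely at all such points. For $h\geqslant0$, (8) gives
$$v_n(h)\leqslant C+\beta h+\beta\,(T_n(s_n+h)-s_n-h)_+.$$
Hence, by (5), $\mathbb E[v_n(h)_+]\leqslant C(1+h)$, and $\mathbb Ee^{v_n(h)}\leqslant Ce^{\beta h}$ if $\beta<1$. The first bound and $v_n(h)\geqslant v_n(0)$ control the tail of the integral $\mathcal Hv_n(0)$. Bounded convergence on compact intervals then proves (i).

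Fatou's lemma gives $\liminf\varphi_{v_n}\geqslant\varphi_v$, and so $\liminf\mathcal Ev_n\geqslant\mathcal Ev$. Let $\sigma_n$ and $\sigma$ be associated with $v_n$ and $v$ as in (7), with $\sigma\equiv\infty$ if $v$ has infinite mean. If $h$ is a continuity point with $v(h)<\mathcal Ev(s)$, then eventually $v_n(h)<\mathcal Ev_n(s)$. Thus $\liminf\sigma_n(s)\geqslant\sigma(s)$. By Lemma 1 and Fatou's lemma,
$$\liminf\mathcal{HE}v_n(0)\geqslant\int_0^\infty\frac{e^{-s}}{1+e^{s-\sigma(s)}}\,ds.$$
Since $\mathcal{HE}v_n(0)=\mathcal Hz_n(s_n)\leqslant1$, Lemma 2 yields (ii).

Finally, let $\beta<1$, so that $v$ has finite mean, and take $y>\mathcal Ev(s)$. Then $y>v(-\infty)$, so the integrand of $\varphi_{v_n}(e^y)$ eventually vanishes on a fixed left half-line. The exponential moment bound controls its right tail. Therefore $\varphi_{v_n}(e^y)\to\varphi_v(e^y)<e^{y-s}$ in probability. With the lower bound above, this gives $\mathcal Ev_n(s)\to\mathcal Ev(s)$ in probability. These functions are $1$-Lipschitz, so (iii) follows from Lemma 2. ∎

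**Lemma 4.** *Let $0<\gamma<1$, and let $f$ be a bounded Lipschitz function satisfying (3) almost everywhere. Then $f\equiv0$ in each of the following cases:*

*(i) $-1<\kappa\leqslant1$;*

*(ii) $\kappa>0$, $\kappa|r|<4\gamma$, and $s\mapsto s-\kappa f(s)$ is nondecreasing.*

*Proof.* The function $G_\gamma$ is strictly increasing, vanishes at $0$, exceeds $-1$, and is Lipschitz with constant $K=1/(4\gamma)$. Suppose that $M=\sup|f|>0$. We treat the case $M=\sup f$. The case $M=-\inf f$ follows by reversing signs.

(i) Since $|\kappa|\leqslant1$, we have $|w|\leqslant2M$ and $w\geqslant f-M$. Therefore
$$(M-f)'\leqslant K(M-f)\quad\text{a.e.}$$
Put $\varepsilon=(1+\kappa)M/4$. Given $L>0$, choose $s_0$ with $M-f(s_0)\leqslant\varepsilon e^{-KL}$. Gronwall's inequality gives $f\geqslant M-\varepsilon$ on $[s_0,s_0+L]$.

If $s$ lies in this interval at distance at least $|r|+2M$ from its ends, then $s-r+w(s)$ lies in it too. Hence $w(s)\geqslant(1+\kappa)M-2\varepsilon=2\varepsilon$. So $f'\geqslant G_\gamma(2\varepsilon)>0$ a.e. on an interval of length $L-2|r|-4M$. For large $L$, this contradicts $|f|\leqslant M$.

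(ii) Here $|f'|\leqslant K(1+\kappa)M$. Put $\lambda=\kappa|r|K<1$ and $\varepsilon=(1-\lambda)M/2$. For fixed $s$, the function $\chi(y)=y-f(s)-\kappa f(s-r+y)$ is nondecreasing and $(1+\kappa)$-Lipschitz, and it vanishes at $w(s)$. If $f(s)>\lambda M+\varepsilon$, then
$$\chi(0)=-(1+\kappa)f(s)+\kappa\{f(s)-f(s-r)\}\leqslant-(1+\kappa)\varepsilon.$$
Hence $w\geqslant\varepsilon$ and $f'\geqslant G_\gamma(\varepsilon)$ a.e. on the nonempty open set $\{f>\lambda M+\varepsilon\}$. Once above this level, $f$ stays above it and grows without bound, a contradiction. ∎

### B Proofs of the results in Section 3

**Proof of Theorem 2.** Potter's bounds ([2], Theorem 1.5.6) give (8) for every $\beta>\gamma$. Apply Lemma 3 with $d_n=u(s_n)$ and $v(h)=\gamma h$. If $\gamma\geqslant1$, then $v$ has infinite mean. If $\gamma<1$, take $\beta<1$. The commutation properties of $\mathcal E$ show that $\mathcal Ev$ is then affine with slope $\gamma$. ∎

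**Proof of Theorem 3.** Since $c>0$, $Y$ is unbounded above. Regularity gives $s_{n+1}-s_n\to0$. Consequently, for any sequence $R_j\to\infty$, there are integers $n_j\to\infty$ with $s_{n_j}-R_j\to0$.

*Step 1: the bound (8) holds for some $\beta$.* Otherwise $u(R_j+1)-u(R_j)\to\infty$ for some $R_j\to\infty$. Fix $A\geqslant0$ and choose $n=n_j$ with $s_n+A+1-R_j\to0$. By (5),
$$u_n(s_n+A+3)-u_n(s_n+A)\xrightarrow{\mathbb P}\infty.$$
Then $\widehat\gamma_{\tau_n}\to\infty$ in probability. If $\alpha>0$, this is impossible because $\widetilde\gamma_{\tau_n}=\mathrm O_{\mathbb P}(1)$ by Lemmas 1 and 2.

If $\alpha=0$, Lemma 1 gives, with probability tending to one,
$$z_n(s_n)\geqslant u_n(s_n+A+3)-\log2-A-3>u_n(s_n+A).$$
By (7), $\mathcal Hz_n(s_n)\geqslant\int_0^\infty e^{-h}(1+e^{h-A})^{-1}dh$. For large $A$ this exceeds $c<1$, again a contradiction.

Call $v$ a *profile* if it is nondecreasing and is the limit, at its continuity points, of $u(R_j+\cdot)-u(R_j)$ for some $R_j\to\infty$. By (8) and Helly's theorem, profiles are finite, and every sequence $R_j\to\infty$ has a subsequence that produces one. It suffices to show that every profile is affine with the asserted slope. For any continuity point $s$ of a profile $v$, choosing $s_{n_j}-R_j\to s$ lets us apply Lemma 3 to $v(s+\cdot)$.

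*Step 2: profiles with infinite mean.* For such a profile, Lemma 3 gives $\alpha\mathcal Hv+1-\alpha=c$ a.e. This is impossible in case (ii). If $\alpha>0$, then (6) and monotonicity show that $v$ is affine with slope $1+(c-1)/\alpha$. Its mean being infinite, we must have $c\geqslant1$.

*Step 3: the case $c\geqslant1$.* By Step 2, it is enough to exclude profiles with finite mean. For such a profile, $e^{v(s)-s}\leqslant\int_s^\infty e^{v(h)-h}dh\to0$, and so
$$\mathcal Sv(s)-s\to-\infty\quad\text{as }s\to\infty.\tag{9}$$
If $0<\alpha\leqslant1$, the bound $\widetilde\gamma_{\tau_n}\leqslant1+\mathrm o_{\mathbb P}(1)$ gives $(\mathcal Sv)'=\mathcal Hv\geqslant1$ a.e., contradicting (9).

If $\alpha>1$, put $z=\mathcal Ev$. Lemma 3 gives $\alpha\mathcal Hv\geqslant1+(\alpha-1)\mathcal Hz$ a.e. Hence $\alpha\mathcal Sv(s)-(\alpha-1)\mathcal Sz(s)-s$ is nondecreasing. By Lemma 1 it is at most $\mathcal Sv(s)-s+(\alpha-1)\log2$, which again contradicts (9).

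*Step 4: if $c<1$, then (8) holds with $\beta<1$.* By Step 2, every profile has finite mean. We claim that there is $L>1$ such that, for each $s\geqslant L$, some $h\in[1,L]$ satisfies
$$u(s+h)-u(s)\leqslant h-1\leqslant(1-1/L)h.$$
If not, there are $R_j\geqslant j$ with $u(R_j+h)-u(R_j)>h-1$ on $[1,j]$, and these produce a profile with infinite mean. Iterating the claim, and using Step 1 on a final interval of length at most $L$, gives (8) with $\beta=1-1/L$.

*Step 5: conclusion when $c=\gamma<1$.* Let $v$ be a profile and $z=\mathcal Ev$. Lemma 3(i), (iii) and (6) give
$$\alpha v(s)+(1-\alpha)z(s)=\gamma s+d\quad\text{a.e.}\tag{10}$$
for some constant $d$. If $\alpha=0$, then $z$ is affine and (7) gives $\sigma(s)=s-r$ for all $s$. Thus $v$ is affine with slope $\gamma$.

Let $\alpha>0$. The monotone function $v$ agrees a.e. with a continuous function, so it is continuous and (10) holds everywhere. For $y\geqslant v(s)$, Step 4 gives $\varphi_v(e^y)\leqslant Ce^{v(s)-s}$. With Lemma 1, this shows that $z-v$ is bounded. By (10), $z(s)-\gamma s$ is then bounded.

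Adding a constant to $v$, we may take $d=\alpha\gamma r$. We can then write
$$z(s)=\gamma\{s+f(s)\},\qquad v(s)=\gamma\{s+r-\kappa f(s)\},\tag{11}$$
with $f$ bounded and Lipschitz. Since $v$ is continuous and onto $\mathbb R$, we have $v(\sigma(s))=z(s)$. With $w(s)=\sigma(s)-s+r$, this identity is the second equation in (3), and (7) is the first. Lemma 4(i) applies in case (i) of the theorem, and Lemma 4(ii) in case (iii). Hence $f\equiv0$. ∎

### C Periodic solutions of the delay equation

We seek solutions of (3) of the form $f(s)=ag(\omega s)$ and $w(s)=aW(\omega s)$, where $a>0$ is small and $g,W$ have period $2\pi$. It is enough to solve
$$a\omega g'=G_\gamma(aW),\qquad W(x)=g(x)+\kappa g\big(x+\theta+a\omega W(x)\big),\tag{12}$$
together with the phase condition $\omega r+\theta\in2\pi\mathbb Z$. System (12) also makes sense for $\gamma=0$. In this section, $g_m$, $N_m$, $p_m$ and $\psi_m$ denote Fourier coefficients.

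Let $(\kappa,\gamma)$ range over a compact subset $\mathcal Q$ of $\{|\kappa|>1,\ 0\leqslant\gamma<1/2\}$. Put
$$b=1-\gamma,\qquad\omega_0=b\sqrt{\kappa^2-1},\qquad\theta_0=\operatorname{sgn}(\kappa)\arccos(-1/\kappa).$$
Let $\mathcal K$ be the set of triples $(\psi,\omega-\omega_0,\theta-\theta_0)$ such that:

- $\psi$ is real, $2\pi$-periodic and $1$-Lipschitz, with $|\psi|\leqslant1$ and $\psi_{\pm1}=0$;
- $|\omega-\omega_0|\leqslant\frac14\min_{\mathcal Q}\omega_0$ and $|\theta-\theta_0|\leqslant1$.

This set is convex, and it is compact in the uniform topology. The estimates below are uniform on $\mathcal Q\times\mathcal K$.

Given a point of $\mathcal K$, put $g=2\sin+\psi$. For small $a$ we have $3|\kappa|a\omega\leqslant1/2$. The contraction principle then determines a bounded continuous periodic $W$ from the second equation in (12). It depends continuously, in the uniform norm, on all the data. The first equation becomes $\mathcal Lg=N$, where
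$$\mathcal Lg=\omega g'-b\{g+\kappa g(\cdot+\theta)\},\qquad N=a^{-1}G_\gamma(aW)-b\{g+\kappa g(\cdot+\theta)\}.$$
Since $G_\gamma'(0)=b$ and $g$ is $3$-Lipschitz, $\|N\|_\infty=\mathrm O(a)$.

The Fourier multipliers of $\mathcal L$ are $D_m=im\omega-b-b\kappa e^{im\theta}$. We have $D_0=-b(1+\kappa)\ne0$ and, for $|m|\geqslant2$,
$$|D_m|\geqslant\sqrt{m^2\omega^2+b^2}-\sqrt{\omega_0^2+b^2}\geqslant|m|/C.$$
Since $g_1=-i$, the equation for the first mode is $D_1=\nu$, where $\nu=iN_1$. Accordingly, define
$$\psi^*(x)=\sum_{m\ne\pm1}\frac{N_m}{D_m}e^{imx},\qquad\theta^*=\operatorname{sgn}(\kappa)\arccos\Big(-\frac{b+\operatorname{Re}\nu}{b\kappa}\Big),\qquad\omega^*=b\kappa\sin\theta^*+\operatorname{Im}\nu,$$
and let $\mathcal T$ send the given point to $(\psi^*,\omega^*-\omega_0,\theta^*-\theta_0)$.

**Lemma 5.** *There is $a_0>0$ with the following properties.*

*(i) For $0<a\leqslant a_0$, the map $\mathcal T$ sends $\mathcal K$ into itself and is jointly continuous in its argument and in $(\kappa,\gamma,a)$. Its fixed points solve (12) and satisfy*
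$$\|\psi\|_{C^1}+|\omega-\omega_0|+|\theta-\theta_0|=\mathrm O(a),\qquad|\theta|\leqslant\pi.$$

*(ii) Let $\lambda\in[0,1]\mapsto(\kappa,\gamma,a)\in\mathcal Q\times(0,a_0]$ be a continuous path with $\gamma>0$, and let $j\in\mathbb Z$. Suppose that $\Delta=\omega r+\theta-2\pi j$ is positive at all fixed points for $\lambda=0$ and negative at all fixed points for $\lambda=1$. Then, at some point of the path, (3) has a nonconstant periodic $C^1$ solution with $|\kappa f'|\leqslant1/2$.*

*Proof.* By the Cauchy–Schwarz inequality and Parseval's identity, the series for $\psi^*$ converges uniformly in $x$ and in the data, and $\|\psi^*\|_\infty=\mathrm O(a)$. This also gives continuity. In the sense of distributions, $\mathcal L\psi^*=N-N_1e^{ix}-N_{-1}e^{-ix}$. Hence $\psi^*$ is $C^1$, with derivative $\mathrm O(a)$. Moreover, $\theta^*-\theta_0$ and $\omega^*-\omega_0$ are $\mathrm O(a)$. At a fixed point, all Fourier coefficients of $\mathcal Lg-N$ vanish. This proves (i).

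For (ii), apply Schauder's theorem on $[0,1]\times\mathcal K$ to
$$(\lambda,X)\mapsto\big(\min\{1,\max\{0,\lambda+\Delta\}\},\ \mathcal T_\lambda X\big).$$
The sign conditions exclude fixed points with $\lambda\in\{0,1\}$. A fixed point therefore has $\Delta=0$, which is the phase condition. The resulting $f$ is nonconstant because $g_1\ne0$, and $|\kappa f'|\leqslant3|\kappa|a\omega\leqslant1/2$. ∎

To fill an interval of indices, we need the frequency to change with the amplitude. This holds for every $|\kappa|>1$.

**Lemma 6.** *Fix $|\kappa|>1$ and take $\gamma=0$. There is $B>0$ such that, uniformly over the fixed points of $\mathcal T$,*
$$\omega=\omega_0-Ba^2+\mathrm O(a^3).$$

*Proof.* Put $p=a\omega g'$. Since $G_0(w)=e^w-1$,
$$y(x):=x+a\omega W(x)=x+\omega\log(1+p(x)).$$
The function $W$ is $C^1$ by the implicit function theorem. Differentiating the second equation in (12) gives $\{1-\kappa p(y+\theta)\}y'=1+p$. Multiply by $e^{-imy}$, integrate over a period, and change variables on the left. For $m\ne0$ we obtain
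$$-\kappa e^{im\theta}p_m=\frac1{2\pi}\int_0^{2\pi}(1+p(x))^{\mu_m}e^{-imx}\,dx,\qquad\mu_m=1-im\omega.\tag{13}$$

Let $\varepsilon=a\omega$. By Lemma 5, $p=\varepsilon(e^{ix}+e^{-ix})+\mathrm O(a^2)$, and the remainder has no modes $0,\pm1$. Expanding (13) for $m=2$ gives
$$(\mu_2+\kappa e^{2i\theta})p_2=i\omega\mu_2\varepsilon^2+\mathrm O(a^3).$$
Put $\zeta=\kappa e^{2i\theta_0}/(1-2i\omega_0)$. Then
$$|\zeta|^2=\frac{1+\omega_0^2}{1+4\omega_0^2}<1,\qquad p_2=\frac{i\omega_0\varepsilon^2}{1+\zeta}+\mathrm O(a^3).$$
For $m=1$, (13) gives
$$-\kappa e^{i\theta}\varepsilon=\mu_1\varepsilon+2\binom{\mu_1}2\varepsilon p_2+3\binom{\mu_1}3\varepsilon^3+\mathrm O(a^4).$$
Dividing by $\mu_1\varepsilon$, we find
$$-\frac{\kappa e^{i\theta}}{1-i\omega}=1+\varepsilon^2\Big(\frac{\omega_0^2}{1+\zeta}-\frac{\omega_0^2}2+\frac{i\omega_0}2\Big)+\mathrm O(a^3).$$
Taking squared moduli and using $\kappa^2=1+\omega_0^2$ yields
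$$\frac{1+\omega_0^2}{1+\omega^2}=1+a^2\omega_0^4\,\frac{1-|\zeta|^2}{|1+\zeta|^2}+\mathrm O(a^3).$$
The coefficient of $a^2$ is positive, which proves the lemma. ∎

### D Proofs of the results in Sections 4 and 5

**Lemma 7.** *Let $\alpha\ne0$ and $0<\gamma<1/2$. If (3) has a nonconstant periodic $C^1$ solution with $|\kappa f'|\leqslant1/2$, then $(\alpha,\gamma)$ is misleading.*

*Proof.* Define $v$ and $z$ by (11), and put $\sigma(s)=s-r+w(s)$. Then $v'\geqslant\gamma/2$. System (3) says that $v(\sigma)=z$ and $z'=1/(1+e^{s-\sigma})$. Consequently,
$$\frac d{ds}\big\{\varphi_v(e^z)-e^{z-s}\big\}=e^{z-s}\big\{1-z'(1+e^{s-\sigma})\big\}=0.$$
Both $\varphi_v(e^z)$ and $e^{z-s}$ vanish as $s\to\infty$. They are therefore equal, and $z=\mathcal Ev$.

Let $Y=e^{v(X)}$, with $X$ standard exponential. Then $u=v$ on $(0,\infty)$, so (a) holds. By (11),
$$\alpha\mathcal Hv+(1-\alpha)\mathcal Hz\equiv\gamma.\tag{14}$$

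We next prove (b). Since $v$ is Lipschitz, (5) gives $\mathbb E|u_n(s_n+h)-v(s_n+h)|\leqslant Ce^{h/2}/\sqrt k$ for $h\geqslant0$. Hence
$$\widehat\gamma_{\tau_n}=\mathcal Hv(s_n)+\mathrm O_{\mathbb P}(k^{-1/2}).$$

For large $n$, let $s=s_n+h$ with $h\geqslant0$, and let $x=e^{z(s)}$. The function $y\mapsto y-e^s\varphi_n(y)$ has slope at least one and vanishes at $e^{z_n(s)}$. Thus
$$|e^{z_n(s)}-x|\leqslant e^s|\varphi_n(x)-\varphi_v(x)|.$$
Here $\mathbb E\varphi_n(x)=\varphi_v(x)$, and $\mathbb E(Y-x)_+^2\leqslant Cx^2e^{-s}$ because $\gamma<1/2$. It follows that
$$\mathbb E|e^{z_n(s)-z(s)}-1|\leqslant Ce^{h/2}/\sqrt k.\tag{15}$$
In particular, $z_n(s_n)\geqslant z(s_n)-1$ with probability tending to one. On this event, $z_n(s)-z(s)\geqslant-1-h$ for all $h\geqslant0$, and so
$$|z_n(s)-z(s)|\leqslant(2+h)\,|e^{z_n(s)-z(s)}-1|.$$
Integrating against $e^{-h}$ and using (15) gives $\mathcal Hz_n(s_n)=\mathcal Hz(s_n)+\mathrm O_{\mathbb P}(k^{-1/2})$. By Lemma 2 and (15), $\widetilde\xi_{\tau_n}$ has the same order as $q_{\tau_n}$, so $\varepsilon_n=\mathrm O_{\mathbb P}(1/q_{\tau_n})$. Lemma 2 and (14) now give (b).

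For the sequences in (c), property (b) implies $(\overline\gamma_{\tau_n}(\alpha)-\gamma)\log k\to0$ in probability. For large $t$, the population expectile $x=\xi_{1-1/t}$ solves $(t-2)\varphi_v(x)=x-\mathbb EY$. As in Lemma 2, this gives $\log\xi_{1-1/t}=z(\log t)+\mathrm o(1)$. Therefore
$$\log\frac{\overline\xi^{\,\star}_{1-1/n}(\alpha)}{\xi_{1-1/n}}=\gamma\big\{f((1-\delta)\log n)-f(\log n)\big\}+\mathrm o_{\mathbb P}(1).$$
If this tended to zero, uniform continuity would give $f((1-\delta)s)-f(s)\to0$ as $s\to\infty$. This function is almost periodic, so it would vanish identically. Iterating would give $f\equiv f(0)$, a contradiction. ∎

**Proof of Theorem 4.** The assumption on $\alpha$ is equivalent to $|\kappa|>1$. Take $\mathcal Q=\{\kappa\}\times[0,1/4]$. By Lemma 6, we can fix $a_1\in(0,a_0/2]$ and numbers $\omega^-<\omega^+$ such that, when $\gamma=0$, all fixed points of $\mathcal T$ satisfy
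$$\omega>\omega^+\ \text{ if }a=a_1,\qquad\omega<\omega^-\ \text{ if }a=2a_1.$$
These inequalities persist for all sufficiently small $\gamma>0$. Indeed, $\mathcal K$ is compact, and a limit of fixed points as $\gamma\to0$ is a fixed point for $\gamma=0$.

Since $r\to\infty$ as $\gamma\to0$, for each sufficiently small $\gamma$ there is an integer $j$ with
$$\omega^-r+\pi<2\pi j<\omega^+r-\pi.$$
Apply Lemma 5(ii) to the path $a=(1+\lambda)a_1$, with $\kappa$ and $\gamma$ fixed. Lemma 7 completes the proof. ∎

**Proof of Theorem 5.** Let $D(\gamma)$ be the denominator in (4). Since $(\gamma^{-1}-1)^\gamma\leqslant e^{1/e}<1.445$,
$$D(\gamma)>4\gamma^2-1.22\gamma+0.11>0.$$
A direct calculation gives
$$\alpha(\gamma)-\frac12=\frac{(1-\gamma)(4\gamma-1)}{2D(\gamma)}.$$
Part (i) now follows from Theorems 2 and 3.

We have $\alpha(1/4)=1/2$, and $\alpha(1/10)<0$ because $9^{1/10}>1.2$. Let $\gamma_*$ be the largest zero of $\alpha(\cdot)$ in $(1/10,1/4)$. On $(\gamma_*,1/4)$, the parameter $\kappa=1/\alpha(\gamma)-1$ exceeds one, and it tends to infinity as $\gamma\downarrow\gamma_*$. Thus $\Theta(\gamma)=\omega_0r+\theta_0$ is continuous on this interval and tends to infinity at $\gamma_*$.

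There are therefore infinitely many disjoint intervals $[\gamma_1,\gamma_2]\subset(\gamma_*,1/4)$, each with an integer $j$ such that $\Theta(\gamma_1)>2\pi j>\Theta(\gamma_2)$. For each interval, let $\mathcal Q$ be the corresponding arc of pairs $(\kappa,\gamma)$. By Lemma 5(i), all fixed points satisfy $\omega r+\theta=\Theta(\gamma)+\mathrm O(a)$. For a sufficiently small constant $a$, Lemma 5(ii) applies along this arc. By Lemma 7, each interval contains a $\gamma$ for which $(\alpha(\gamma),\gamma)$ is misleading. ∎
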